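\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\pa}{\mathrm{pa}}

\begin{document}
\title{A two-copy proof of the semidefinite test for latent causal structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When observed variables are correlated only through independent latent causes, their covariance matrix is a sum of positive semidefinite components whose supports can be read off from the causal graph. This theorem of Kela, von Prillwitz, {\AA}berg, Chaves and Gross allows a causal hypothesis to be tested by semidefinite programming. Here we prove it, in full generality, by taking two copies of each latent variable and applying one finite sum-of-squares identity. The proof needs no conditional expectations, induction, convex duality or limits. The same argument covers quantum sources, and shows that the semidefinite test is implied by the second order of the inflation hierarchy.
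\end{abstract}

\maketitle

\section{Introduction}

A causal hypothesis, expressed as a directed acyclic graph (DAG), restricts the statistics that can be observed, and so can be refuted by data \cite{Pearl}. If some of the variables are hidden, the exact restrictions are hard to compute, and one looks for necessary conditions that are easy to check.

Kela \emph{et al.}~\cite{Kela} found such a condition on the covariance matrix, which they call the semidefinite test. They derive it by conditioning on the latent variables one after another. The test was later extended to quantum sources \cite{Aberg} and connected to coherence theory \cite{Kraft}. For graphs in which two observables share at most one parent there are two further proofs. Beigi and Renou \cite{BeigiRenou} treat scalar observables in any generalized probabilistic theory, and Hansenne and G\"uhne \cite{Hansenne} treat finite-dimensional quantum systems.

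Here we give a more elementary derivation, valid for all the graphs considered in \cite{Kela}. It combines two known devices. The first is a model with two copies of each latent variable, which comes from the inflation technique \cite{Inflation,NW}. The second is to form signed sums over hybrids of two independent samples. Such hybrids appear in the Efron--Stein--Steele inequality \cite{EfronStein,Steele}, and squares of their signed sums are used to estimate variance components in sensitivity analysis \cite{LiuOwen,Owen}. The nearest precedent for the semidefinite test itself is Lemma 10 of \cite{BeigiRenou}. There, for latent variables with two children each, two copies and a $2\times2$ Hadamard matrix show that the covariance matrix stays positive under sign changes of its off-diagonal entries. To our knowledge the argument below has not appeared before.

\subsection{Main assumptions and results}

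The assumptions are those of \cite{Kela}. Every edge points from a latent variable to an observable, and each observable is mapped to a real or complex vector with finite second moments. The variables may take values in arbitrary measurable spaces, and an observable may depend randomly on its parents.

Our result is a new proof of the main theorem of \cite{Kela} (Proposition 1 there and here). The idea is as follows. With two copies of each of the $N$ latent variables there are $2^N$ ways to run the model, one for each corner of a cube. Opposite corners give independent runs, so the covariance is half the mean square of their difference. Neighboring corners differ only at the children of one latent variable. A Hadamard transform rewrites the squared differences across the cube as squares of vectors that are each built from edges in a single direction, and this is the decomposition.

\subsection{Structure of the paper}

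Section \ref{SecCube} proves the statement about the cube. Section \ref{SecSetting} fixes the notation for causal models, and section \ref{SecMain} completes the proof. Section \ref{SecImplied} gives two by-products, section \ref{SecComparison} compares the argument with earlier ones, and section \ref{SecSummary} concludes.

\section{\label{SecCube}Semidefinite decomposition on a cube}

Let $Y$ be a random vector with finite second moments in a finite-dimensional real or complex inner-product space $\mathcal V$, and let $\Cov(Y):=E(YY^\dagger)-E(Y)E(Y)^\dagger$. If $Y'$ is an independent copy of $Y$, then multiplying out gives
\begin{equation}
\label{TwoCopies}
E\big((Y-Y')(Y-Y')^\dagger\big)=2\,\Cov(Y).
\end{equation}
This is the only fact about covariances that we use. For bit strings $s,t\in\{0,1\}^N$ we write $s\cdot t:=\sum_n s_nt_n$, and $\bar s$ denotes $s$ with all bits flipped.

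\begin{Lemma}
\label{Cube}
Let $P^{(1)},\ldots,P^{(N)}$ be orthogonal projectors on $\mathcal V$, and let $Y^s$, $s\in\{0,1\}^N$, be random vectors on a common probability space such that
\begin{enumerate}
\item[(a)] for every $s$, the vectors $Y^s$ and $Y^{\bar s}$ are independent copies of $Y$;
\item[(b)] if $s$ and $s'$ differ only in bit $n$, then $Y^s-Y^{s'}$ lies in the range of $P^{(n)}$.
\end{enumerate}
Then $\Cov(Y)=\sum_{n=1}^NC_n$ with $C_n\geq0$ and $P^{(n)}C_nP^{(n)}=C_n$.
\end{Lemma}

\begin{proof}
Define
\begin{equation*}
D_s:=Y^s-Y^{\bar s},\qquad W_t:=2^{-N}\sum_s(-1)^{s\cdot t}D_s .
\end{equation*}
Since $\sum_t(-1)^{s\cdot t+s'\cdot t}=\prod_n\big(1+(-1)^{s_n+s'_n}\big)=2^N\delta_{s,s'}$, we have
\begin{equation}
\label{Squares}
\sum_tW_tW_t^\dagger=2^{-N}\sum_sD_sD_s^\dagger .
\end{equation}
Taking expectations and using (a) and (\ref{TwoCopies}) yields
\begin{equation}
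\label{Formula}
\Cov(Y)=\sum_t\tfrac12E(W_tW_t^\dagger),
\end{equation}
where every term is positive semidefinite. The term $t=0$ vanishes, because $D_{\bar s}=-D_s$. If $t_n=1$, then strings $s,s'$ that differ only in bit $n$ enter $W_t$ with opposite signs. By (b), each such difference $D_s-D_{s'}$ lies in the range of $P^{(n)}$, and hence so does $W_t$. We can thus let $C_n$ be the sum of the terms in (\ref{Formula}) for which the first nonzero bit of $t$ is $t_n$.
\end{proof}

For $N=2$ only $W_{10}=(D_{00}+D_{01})/2$ and $W_{01}=(D_{00}-D_{01})/2$ can be nonzero, and (\ref{Squares}) is the parallelogram law.

\section{\label{SecSetting}Bipartite DAGs and feature maps}

We use the notation of \cite{Kela}. A bipartite DAG has latent vertices $L_1,\ldots,L_N$, observable vertices $O_1,\ldots,O_M$, and edges only from the former to the latter. The children of $L_n$ are denoted by $\ch(L_n)$, and the parents of $O_m$ by $\pa(O_m)$. A causal model on the DAG is a joint distribution of the form
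\begin{equation}
\label{Markov}
\prod_{n=1}^N P(L_n)\prod_{m=1}^M P\big(O_m\,\big|\,\pa(O_m)\big).
\end{equation}
In words, one draws the latent variables independently, and then draws each observable, with fresh randomness, from a distribution determined by the values of its parents. For general value spaces, (\ref{Markov}) is read as a product of probability measures and kernels.

A feature map $Y^{(m)}$ is a measurable map from the values of $O_m$ to a finite-dimensional real or complex inner-product space $\mathcal V_m$. We consider the vector $Y:=\sum_mY^{(m)}(O_m)$ in $\mathcal V:=\bigoplus_m\mathcal V_m$, and assume that it has finite second moments, so that $\Cov(Y)$ exists. We write $P_m$ for the orthogonal projector onto $\mathcal V_m$, and set
\begin{equation*}
P^{(n)}:=\sum_{m:\,O_m\in\ch(L_n)}P_m .
\end{equation*}

\section{\label{SecMain}Decomposition of the covariance matrix via the doubled model}

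\begin{Proposition}[Kela \emph{et al.}~\cite{Kela}]
\label{Main}
For every causal model on a bipartite DAG, and all feature maps as above, there are operators $R\geq0$ and $C_1,\ldots,C_N\geq0$ on $\mathcal V$ such that
\begin{equation}
\label{Decomposition}
\Cov(Y)=R+\sum_{n=1}^NC_n,\qquad P^{(n)}C_nP^{(n)}=C_n,\qquad R=\sum_{m=1}^MP_mRP_m .
\end{equation}
\end{Proposition}

\begin{proof}
Suppose first that every observable has a parent. Draw two copies $L_n^0,L_n^1$ of each $L_n$, all independently. For each $O_m$, and each way of choosing one copy of each of its parents, draw one copy of $O_m$ from $P(O_m|\pa(O_m))$ with these parent values and fresh randomness.

A string $s\in\{0,1\}^N$ selects one run of the original model: the latent copies $L_n^{s_n}$, and for each $m$ the copy $O_m^s$ drawn from them. Put $Y^s:=\sum_mY^{(m)}(O_m^s)$. The runs $s$ and $\bar s$ share no latent copy and, since every observable has a parent, no observable copy. Their joint distribution is therefore the product of two copies of (\ref{Markov}), which gives (a). Flipping $s_n$ selects a different copy of $O_m$ only if $O_m\in\ch(L_n)$, which gives (b). Lemma \ref{Cube} now yields (\ref{Decomposition}) with $R=0$.

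In general, give each parentless observable a constant latent parent of its own. This does not change $Y$. The components of the added parents are each supported on a single $\mathcal V_m$, and we let $R$ be their sum.
\end{proof}

This completes the proof of the main theorem. For completeness we recall the construction behind its converse \cite{Kela,BeigiRenou}. Given $R$ and $C_n$ as in the proposition, take independent random vectors $L_n,\eta_m$ in $\mathcal V$ with identity covariance, and put $O_m:=P_m(\sqrt R\,\eta_m+\sum_n\sqrt{C_n}\,L_n)$. This is a model on the given DAG, because $P_m\sqrt{C_n}=0$ unless $O_m\in\ch(L_n)$, and $\sum_mO_m$ has covariance $R+\sum_nC_n$.

\section{\label{SecImplied}Implied results}

\subsection{Second-order inflation}

Suppose that each observable has at least one parent and finitely many outcomes. A second-order inflation \cite{NW} of a distribution $P$ of $O_1,\ldots,O_M$ is a joint distribution of the observable copies of section \ref{SecMain} with two properties. It is invariant under exchanging the labels $0$ and $1$ of any one latent variable, and the runs $0\cdots0$ and $1\cdots1$ have joint distribution $P\otimes P$. No latent variables are assumed to exist.

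\begin{Corollary}
\label{CorInflation}
If $P$ has a second-order inflation, then its covariance matrix has a decomposition as in Proposition \ref{Main}, for all feature maps.
\end{Corollary}

\begin{proof}
Define $Y^s$ as before. Condition (b) holds by the way the copies are indexed. Exchanging the labels at every $n$ with $s_n=1$ takes the pair of runs $(0\cdots0,1\cdots1)$ to $(s,\bar s)$, which gives (a). Hence Lemma \ref{Cube} applies.
\end{proof}

The semidefinite test keeps its practical advantage, since the inflation problem has $2^{|\pa(O_m)|}$ copies of each $O_m$.

\subsection{Quantum sources}

In a quantum model, $L_n$ prepares a state $\varrho_n$ with one subsystem for each child, and the total state is $\varrho=\bigotimes_n\varrho_n$. The observable $O_m$ is the outcome of a measurement $\{A^m_x\}_x$, with finitely many outcomes, on the subsystems sent to it. The outcome probabilities are $\mathrm{tr}(\varrho\,A^1_{x_1}\cdots A^M_{x_M})$. The proof above carries over if we double the sources, as in quantum inflation \cite{QInflation}.

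\begin{Proposition}[{\AA}berg \emph{et al.}~\cite{Aberg}]
The conclusion of Proposition \ref{Main} holds for quantum models.
\end{Proposition}

\begin{proof}
By Naimark's theorem, a measurement with finitely many outcomes can be realized as a projective measurement on the system together with an ancilla in a fixed state. We count each ancilla as an additional source with one child, and collect the components of these sources in $R$. We may thus assume that the $A^m_x$ are projectors.

Fix an orthonormal basis in each $\mathcal V_m$, and regard $\mathsf Y:=\sum_{m,x}Y^{(m)}(x)\otimes A^m_x$ as a column with operator entries. Let $E$ denote the entrywise expectation in the state at hand. Since $A^m_xA^m_{x'}=\delta_{x,x'}A^m_x$, we have $E(\mathsf Y)=E(Y)$ and $E(\mathsf Y\mathsf Y^\dagger)=E(YY^\dagger)$.

In the state $\varrho\otimes\varrho$, let $Y^s$ be $\mathsf Y$ acting on copy $s_n$ of each source $n$, and define $D_s$ and $W_t$ as before. The columns $Y^s$ and $Y^{\bar s}$ act on complementary factors of a product state, each in the state $\varrho$, so $E(D_sD_s^\dagger)=2\,\Cov(Y)$. Identity (\ref{Squares}) does not use commutativity, and (\ref{Formula}) follows. Its terms are positive semidefinite, since $v^\dagger E(W_tW_t^\dagger)v=E(BB^\dagger)\geq0$ for the operator $B:=v^\dagger W_t$. Moreover, $P_mY^s$ does not depend on $s_n$ unless $O_m\in\ch(L_n)$, so the terms can be grouped exactly as in Lemma \ref{Cube}. If $\mathcal V$ is real, we finally take the entrywise real part of each component, which preserves positivity and support.
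\end{proof}

\section{\label{SecComparison}Comparison with earlier proofs}

The simplest earlier proof that we know of is the original one \cite{Kela}. It derives a conditional law of total covariance, and iterates it by induction to obtain a chain rule. It then finds the support of each term from the relation $E(Y_m|L_1,\ldots,L_n)=E(Y_m|L_1,\ldots,L_{n-1})$ for $O_m\notin\ch(L_n)$, where $Y_m:=P_mY$. Finally it treats the remainder by conditional independence.

That argument can be written compactly in terms of the increments of the martingale $E(Y|L_1,\ldots,L_n)$, and against that version our gain is in prerequisites more than in length. One still has to construct conditional expectations, use the tower property to remove cross terms, and justify the relation above, which rests on $L_n$ being independent of $(Y_m,L_1,\ldots,L_{n-1})$ jointly. None of these steps occurs here. The cross terms in (\ref{Squares}) cancel for every outcome, by a sum of signs, and the support of $W_t$ is likewise fixed before any expectation is taken. Independence is used once, in (\ref{TwoCopies}). The price is that one has to describe the doubled model.

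The two arguments are different in substance. If $Y=L_1L_2$ is a product of two independent uniform signs, the chain rule gives $(C_1,C_2)=(0,1)$. Our construction gives $W_{10}=\frac12(L_1^0-L_1^1)(L_2^0+L_2^1)$ and $W_{01}=\frac12(L_1^0+L_1^1)(L_2^0-L_2^1)$, and thus $(C_1,C_2)=(\frac12,\frac12)$. Furthermore, some distributions have a second-order inflation but no causal model on the given DAG \cite{NW}. Lemma \ref{Cube} applies to these, although there are no latent variables to condition on.

The other proofs address nonclassical sources and use more machinery. The quantum result of \cite{Aberg} rests on a separate technical lemma, and \cite{Hansenne} works with reduced observables and product bases of operators. The general argument of \cite{BeigiRenou} combines inflations of unbounded order, dual cones and embezzlement. Neither of the last two covers all bipartite DAGs. On the other hand, \cite{BeigiRenou} applies to theories beyond quantum mechanics, about which our proof says nothing.

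\section{\label{SecSummary}Summary and outlook}

We have derived the semidefinite decomposition for all bipartite DAGs from two copies of each latent variable and the identity (\ref{Squares}). The derivation gives the components explicitly, applies to quantum sources, and places the semidefinite test within the inflation hierarchy.

In the doubled model, one copy of a source feeds several copies of the same child. This is harmless for random variables and for operators, but is not available in a generalized probabilistic theory. It would be interesting to know whether a variant of Lemma \ref{Cube} can avoid it, and thereby extend the theorem of \cite{BeigiRenou} to all bipartite DAGs.

\end{document}
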